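# Noisy Multi-Stack Machines Compute Reliably with Almost Logarithmic Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservoir stack machines let a recurrent network operate a stack, and their guarantees assume that the network never selects a wrong action. We study a finite controller that fails in every step with probability up to $\varepsilon$, given the past, and may then push, pop, and change state adversarially. With one stack, such a machine cannot sustain an answer that depends on its input. We prove that a fixed number of stacks permits reliable computation at almost logarithmic cost. For every $0<\eta\le 1/2$ and every multitape Turing machine, one stack machine reproduces all computations of $T$ steps in $O(T\log^{1+\eta}T)$ steps with error probability $O(\varepsilon)$, provided that $\varepsilon$ is below a constant threshold. We assume that the controller can sense an empty stack, that symbols deep in a stack do not decay, and that each of the $N<T$ input symbols is repeated $\Theta(\log^{1+\eta}N)$ times. For inputs given by repetition, a logarithmic slowdown is necessary.

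## 1 Introduction

Memory-augmented neural networks separate a small controller from a large memory, so that stored information is shielded from the controller's dynamics (Graves et al., 2014). The reservoir stack machine of Paaßen, Schulz, and Hammer (2021) is a clean instance. A fixed echo state network encodes the input and a stack, and trained classifiers decide what to pop and push. Its authors prove that a sufficiently rich reservoir can recognize any deterministic context-free language, and they propose adding a stack to reach Turing completeness.

Such results require every decision to be correct. However, a physical reservoir is noisy, and the mistakes of a controller trained by imitation compound over time (Ross and Bagnell, 2010). A single wrong pop can destroy a computation. So how well does an external memory protect information if the controller that guards it is unreliable, and what does the protection cost?

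In this paper, we show that the cost is almost the logarithmic factor known from noisy circuits. Unlike a circuit, our machine is one finite device that does not know how long it will run. The best earlier bound we know for a serial machine is due to Çapuni and Gács (2021), whose one-tape construction has a slowdown larger than any fixed power of $\log T$.

The obstacle is timekeeping. Bursts of about $\log t$ faults occur by time $t$, so each operation should be repeated for about that long. A finite controller cannot count that far. It can store the duration as the height of a stack, but faults then change it by a constant factor whenever it is used. We remove this drift in two stages. First, a clock records its own signal and locks onto the recording, which reduces exponential drift to a small power of the elapsed time. Second, the machine repeatedly starts a new clock from empty stacks. A new clock fails with constant probability, but it inherits no drift, so a majority of new clocks provides an absolute unit of time.

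Our contributions are the following.

- We show that a noisy machine with one stack cannot sustain an input-dependent answer. With any number of stacks, the parity of $N$ repeated input bits needs time $\Omega(N\log N)$ (Theorem 1).
- We prove that, below a constant noise threshold and with repeated input symbols, a fixed number of stacks suffices to simulate a Turing machine with slowdown $O(\log^{1+\eta}T)$ (Theorem 2). This is our main result.
- We transfer the result to reservoirs with Gaussian noise and large input weights, and to multitape Turing machines that sense the ends of their tapes (Section 3.8).

These contributions are theoretical. We do not optimize the threshold or the number of stacks, and the controller is constructed rather than learned.

Section 2 reviews related work. Section 3 contains the model, the theorems, and their proofs.

## 2 Background and Related Work

### 2.1 Computational Power of Noisy Recurrent Networks

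Noise-free recurrent networks are Turing complete (Siegelmann and Sontag, 1995). Analog noise reduces them to regular languages under mild conditions (Maass and Orponen, 1998). Gaussian noise reduces them to definite languages, where membership depends on a bounded suffix (Maass and Sontag, 1999). Any lasting memory of a network with Gaussian noise must therefore be external.

### 2.2 Memory-Augmented Neural Networks

A reservoir stack machine represents a sequence by the recursion $h\leftarrow\sigma(Ux+Wh)$ with fixed matrices $U$ and $W$. It applies this recursion to the input and to the stack, and classifiers map the resulting vectors to actions (Paaßen et al., 2021). Chung and Siegelmann (2021) show that a network of bounded precision becomes Turing complete with two growing, stack-like memories. Both analyses assume that every memory operation is the intended one.

### 2.3 Reliable Computation

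Noisy circuits can be made reliable with logarithmic redundancy (von Neumann, 1956; Dobrushin and Ortyukov, 1977), and parity requires this much (Gács and Gál, 1994). Cellular automata can also compute reliably (Gács, 1986; Gács and Reif, 1988). In these models, the number of active components grows with the computation.

The work closest to ours is that of Çapuni and Gács (2021). They construct a one-tape Turing machine that resists a constant fault rate, using a hierarchy of self-simulations and a block-encoded input. Their slowdown is $(\log T)^{g(T)}$ with an unbounded exponent $g(T)=O(\log\log T)$. We adopt their notion of a correct answer. Our theorem does not contain theirs, because they use only one tape and allow every fault distribution in which any $j$ given steps are all faulty with probability at most $\varepsilon^j$. We use several stacks and bound the fault probability conditionally on the past. In return, the exponent drops to $1+\eta$.

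Our construction borrows repetition and voting from von Neumann, and double-buffered registers and frequency locking from circuit design. Its oscillator resembles systems with piecewise-constant derivatives (Asarin et al., 1995) and the alternating updates of Branicky (1995).

## 3 Method

We first treat the controller as a finite table and return to reservoirs in Section 3.8. All logarithms have base 2.

**Definition 1 (Stack machine and noisy run).** A *stack machine* has a finite set of control states and finitely many stacks over a finite alphabet, which are initially empty. In step $t=0,1,\dots$ it sees its state, the $t$-th symbol of an input stream, and the top of each stack ($\bot$ if the stack is empty). Its table determines the next state, an output $y_t\in\{0,1\}$, and one operation per stack: push a symbol, pop, or do nothing. Popping an empty stack has no effect.

A *faulty* step chooses the state and the output arbitrarily. On every stack, it may remove up to two symbols and then add up to two, changing the height by at most one. A random run is *$\varepsilon$-noisy* if each step is faulty with probability at most $\varepsilon$, conditionally on the entire history before that step.

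We present a word $w\in\{0,1\}^N$ as the stream
$$\mathrm{enc}_m(w)=w_1^m\,\#^m\cdots w_N^m\,\#^m\dashv\dashv\dashv\cdots .$$
A machine *answers $a$ from time $t_0$ with error $\gamma$* if $\Pr(y_t\ne a)\le\gamma$ for every $t\ge t_0$ and every $\varepsilon$-noisy run.

### 3.1 Theory

We begin with two limitations. The second is the usual erasure argument for parity.

**Theorem 1.** *Let $0<\varepsilon<1$.*

*(a) No machine with one stack eventually answers 0 on one encoded word and 1 on another, both with error $1/3$.*

*(b) If a stack machine answers the parity of $w$ on $\mathrm{enc}_m(w)$ from time $t_0$ with error $1/3$, for all $w\in\{0,1\}^N$, then*
$$m\ge\frac{\log N-1}{\log(1/\varepsilon)}\qquad\text{and}\qquad t_0\ge 2(N-1)m .$$

*Proof.* (a) Let faults occur independently with probability $\varepsilon$ and select a uniformly random state, output, and operation. Once the input is constant, the configurations form a Markov chain. Let $f_t(c)$ be the expected fraction of ones among the first $t$ outputs from configuration $c$. It suffices to show that $d=\sup_{c,c'}\limsup_t|f_t(c)-f_t(c')|$ is zero.

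Suppose that, from some state $q$ with top symbol $a$, this symbol is never popped with probability $p>0$. Drive two runs with the same faults. With a fixed probability $p'>0$, the first step is a fault that enters $q$ and pushes $a$. The outputs then agree until this $a$ is popped. Thus the attempt to make them agree forever succeeds with probability $pp'$, and otherwise it fails at a finite stopping time. The Markov property and the reverse Fatou lemma give $d\le(1-pp')d$.

If no such $q$ and $a$ exist, the stack is almost surely empty infinitely often. Every run then reaches the initial configuration almost surely, so again $d=0$.

(b) Let faults occur independently with probability $\varepsilon$ and act as if the input symbol were 0. Choose $w$ uniformly. If all $m$ copies of some bit are hit, the run is independent of the parity. Hence $\frac12\big(1-(1-\varepsilon^m)^N\big)\le\frac13$, which implies $N\varepsilon^m\le\ln 3<2$. Finally, $w_N$ first appears in step $2(N-1)m$. ∎

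Parity takes linear time without noise. For this input format, the exponent in our main theorem is therefore optimal up to $\eta$.

**Theorem 2.** *Let $0<\eta\le 1/2$ and let $M$ be a deterministic multitape Turing machine with outputs in $\{0,1\}$. There are a stack machine and constants $c,c',\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $M$ halt on $w\in\{0,1\}^N$ within $T\ge N+2$ steps, and let $m=\lceil c\log^{1+\eta}(N+2)\rceil$. Then, on $\mathrm{enc}_m(w)$, the machine answers $M(w)$ from time $c'\,T\log^{1+\eta}T$ with error $c'\varepsilon$.*

The proof occupies Sections 3.2–3.7. We build reliable finite automata, then clocks with little drift, and then reliable stack programs. One program finally calibrates the clocks on which it runs, while another simulates $M$.

Put $\kappa=\eta/10$. We choose the constants in this order.

1. The design parameters $A,G,R$ and the numbers of program stacks come first. They depend only on $\eta$ and $M$, as do all constants in $O(\cdot)$.
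2. The tolerance $\theta>0$ is sufficiently small.
3. The integers $S_0$, $n_0$, and $Q$ are sufficiently large, each relative to the preceding choices.
4. Finally, $\delta=\theta/(12Q)$, $\varepsilon_1=16^{-1/\delta}$, and $\varepsilon_0=\varepsilon_1/128$.

### 3.2 Faults and Counters

Define the *resolution* $r(t)=1/\theta+\log(t+2)$, so that $r(t+u)\le r(t)+u$. We write $r$ for its current value. For a time interval $I$ ending at $t$, put $\|I\|=\max(|I|,r(t))$. The set $F$ of faulty steps is *sparse* if
$$|F\cap[s,t]|\le\delta\max\big(t-s+1,\ \log(t+2)\big)\qquad\text{for all }0\le s\le t .$$
The *backlog* $b_t$ starts at zero, rises by one in each faulty step, and falls by one in each other step unless it is zero. Equivalently,
$$b_t=\max_{s\le t}\big(2|F\cap[s,t)|-(t-s)\big).$$
Step $t$ is *irregular* if $t\in F$ or $b_t>0$.

A *counter* consists of two stacks $Z^+,Z^-$ and a remainder $\rho\in\{0,\dots,Q-1\}$ in the control state. Its value is $Q(|Z^+|-|Z^-|)+\rho$. If both stacks of any counter are nonempty, the table prescribes a *repair step*, which pops every stack of the machine. Otherwise the controller sees the sign of each counter, with zero counted as positive. It can then add any integer in $[-1000,1000]$ to each counter while keeping one of its stacks empty.

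By induction, $\min(|Z^+|,|Z^-|)\le b_t$ for every counter. Hence all repair steps are irregular.

**Lemma 1.** *(a) $F$ is sparse with probability at least $1-\varepsilon/\varepsilon_1$. The same holds, conditionally on the past, for the faults after a stopping time, with time counted from there. Any fixed step is irregular with probability at most $2\varepsilon/\varepsilon_1$.*

*(b) If $F$ is sparse, an interval $I$ contains at most $\theta\|I\|$ irregular steps, and these steps change any counter by at most $\theta\|I\|$ in total.*

*Proof.* (a) Any $j$ given steps are all faulty with probability at most $\varepsilon^j$, also when counted from a stopping time. So for real $\ell\ge1$,
$$\Pr\big(\text{more than }\delta\ell\text{ of the next }\lfloor\ell\rfloor\text{ steps are faulty}\big)\le 2^\ell\varepsilon^{\lfloor\delta\ell\rfloor+1}\le\frac{\varepsilon}{\varepsilon_1}8^{-\ell}.\tag{1}$$
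For $\ell=\max(t-s+1,\log(t+2))$ we have $8^{-\ell}\le 2^{-(t-s+1)}(t+2)^{-2}$, and these terms sum to less than one. Further, $b_t>0$ requires that, for some $u$, more than half of the preceding $u$ steps are faulty. Summing (1) over $u$ gives the last claim.

(b) Sparsity implies $b_t\le2\delta\log(t+2)$. Each irregular step that is not faulty lowers the backlog. Thus $I$ contains at most $2|F\cap I|+b_{\min I}\le4\delta\|I\|$ irregular steps. Each changes a counter by at most $3Q$. ∎

### 3.3 Ticks

**Definition 2 (Tick automaton).** A *tick automaton* is a finite automaton that makes one transition per *tick*, a period of many steps. Its state prescribes a factor $\lambda\in\{\frac12,1,2\}$ and an action for each of its own stacks. The action is to rest, to pop at rate $v$, or to push a signal visible to the controller at rate $v$, where $1/v$ is an integer. The next state depends on the current state and on finitely many *tests*. A test asks whether an event $E$ visible to the controller has frequency above $q\in\{\frac12,\frac18,\frac1{100}\}$.

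We realize rates by cyclic step counts in the control state. Each automaton has an oscillator with counters $z_1,z_2$, two counters $P,P'$ per state bit, and two counters $Y,Y'$ per test. Their increments per step are as follows, where "clear" moves a counter by 1000 in the direction of zero.

| phase | signs of $z_1,z_2$ | $z_1,z_2$ | $P$ | $P'$ | $Y$ | $Y'$ |
|---|---|---|---|---|---|---|
| 1 | $+,+$ | $-2,\ 2$ | 0 | clear | $200(\mathbf 1_E-q)$ | clear |
| 2 | $-,+$ | $-2,\ -2$ | 0 | $\operatorname{sgn}P$ | $\operatorname{sgn}Y$ | 0 |
| 3 | $-,-$ | $2,\ -2$ | clear | 0 | 0 | $\operatorname{sgn}Y$ |
| 4 | $+,-$ | $2\lambda,\ 2$ | next state bit, as $\pm1$ | 0 | clear | 0 |

The signs of $z_1,z_2$ give the *shown phase*. The *shown state* consists of the signs of the counters $P$ in shown phases 1 and 2, and of the counters $P'$ otherwise. The controller acts on what is shown, and it computes the next state from the signs of the counters $P'$ and $Y'$.

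The true phases follow each other cyclically. Each ends when its oscillator counter moving toward zero first changes sign. Four phases form a tick, and phase 1 is the tick's *window*. The *scale* $L$ of a tick is the value of $z_1/2$ at its start $\tau$. The tick is *large* if $L\ge r(\tau)$.

Initially, $z_1=2L$ and $P=P'=L$, and all other counters are zero. These values fit into the remainders. The initial state is encoded by positive signs.

**Lemma 2.** *Let $F$ be sparse. As long as all ticks are large, the following hold.*

*(a) Each phase lasts $(1\pm O(\theta))L$ steps, and the next scale is $(1\pm O(\theta))\lambda L$.*

*(b) The shown phase and state are the true ones, except during the first $3\theta r$ steps of a phase, called its flicker, when they may be those of the preceding phase. The set $X$ of flicker steps and irregular steps satisfies $|X\cap I|=O(\theta)\|I\|$ for all intervals $I$.*

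*(c) Each test has a definite outcome, which is correct unless the frequency of $E$ in the window is within $O(\theta)$ of $q$. The next state is the one prescribed for these outcomes.*

*Proof.* We use the following induction hypothesis at the start of a tick. The counters $P$ encode the current state and the counters $P'$ the preceding one, all with magnitudes in $[L/4,4L]$. Further, $|Y'|\le4L$, and $|Y|$ and $|z_2|$ are $O(\theta)L$.

Let a phase start at time $s$. The counter that has just changed sign moves in the same direction in both adjacent rows of the table, at speed at least one. By Lemma 1, it advances by at least $u-2\theta(r(s)+u)$ in $u$ steps of the phase. This is positive for $u\ge3\theta r(s)$. The other oscillator counter keeps its sign until the phase ends. Hence the shown phase is correct after the flicker.

During $O(L)$ steps we have $r=O(L)$. So flicker steps and irregular steps perturb every counter by $O(\theta)L$ per phase. The table now yields the four phase lengths. It also shows that $P$ and $P'$ have the stated signs whenever they are shown, which yields the next scale. Each flicker is an $O(\theta)$ fraction of its phase, and at most two phases meet $I$ without lying inside it. This proves (a) and (b).

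After phase 1, we have $Y=200L(f-q)\pm O(\theta)L$, where $f$ is the frequency of $E$. In phase 2, every step outside $X$ increases $|Y|$ by one. Thus $|Y|\ge L/2$ afterwards, even if $Y$ started near zero, and the sign is preserved unless $|f-q|=O(\theta)$. The sign stays constant in phase 3 and is copied to $Y'$. Phase 4 then loads the correct next state into $P$. This proves (c).

At the end of the tick, $P$, $P'$, and $Y'$ have magnitudes $(1\pm O(\theta))L$. The value of $z_2$ is the overshoot of one step. The counter $Y$ has been cleared to within 1000 and perturbed by $O(\theta)L$ since then. These last two bounds do not depend on the constants in the hypothesis, so the induction closes. ∎

Next, we describe the stacks of a tick automaton. A *stray* is a symbol added to a stack that is meant to rest or to be popped.

**Lemma 3.** *Under the assumptions of Lemma 2:*

*(a) If one action is prescribed throughout $I$, the height changes at the prescribed rate up to an error $O(\theta)\|I\|$, unless popping empties the stack. A resting stack gains $O(\theta)\|I\|$ strays.*

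*(b) During a period of popping, at most $O(\theta)r$ of the strays from that period are present at any time. In an interval $I$ of popping at rate $v$, the time for which a symbol $a$ is on top is $1/v$ times the number of $a$'s removed, up to $O(\theta)\|I\|$.*

*(c) Let a signal whose constant pieces last at least $1/(2\theta)$ steps be pushed at rate $v$. Any $j$ consecutive symbols that remain from this recording were added in an interval $I$ with $v|I|=j\pm O(\theta)\max(j,r)$. Up to the same error, the number of $a$'s among them is $v$ times the time in $I$ for which the signal was $a$.*

*Proof.* The set $X$ cuts $I$ into $O(\theta)\|I\|$ undisturbed pieces. In each piece, the number of operations is correct up to one. When popping, every symbol of the piece except the first and last is on top for exactly $1/v$ steps. This gives (a) and the second claim of (b).

For the first claim of (b), let $I$ start at the last time without such strays. Every pop in $I$ removes a stray, so at most $O(\theta)\|I\|-v|I|\le O(\theta)r$ remain.

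For (c), let $I$ extend from the addition of the first symbol to that of the last. The height grows by $j\pm O(1)$ in $I$, so (a) determines $|I|$. Cutting also at the changes of the signal still leaves $O(\theta)\|I\|$ pieces, which gives the counts. ∎

### 3.4 Clocks

A signal with values in $\{1,2,3,4\}$ is declared *mixed* if the tests with $q=1/8$ are positive for all four values. Suppose that its frequencies in the window agree, within $0.02$, with the frequencies of the phases of some oscillator in an interval $I$. Suppose also that the ticks meeting $I$ have scales in $[L^-,L^+]$. Then
$$|I|\le1.1L^-\ \Rightarrow\ \text{not mixed},\qquad |I|\ge60L^+\ \Rightarrow\ \text{mixed}.\tag{2}$$
In the first case, $I$ misses one of the four phases. In the second, incomplete ticks cover at most $8.2L^+$ steps, so each phase has frequency above $0.2$.

**Definition 3 (Clock).** A *clock* is a tick automaton with two stacks, called *rulers*, and integer parameters $G=2^g\ge2^{11}$ and $R\ge2^{10}G$. Its writing and reading rates $(v_w,v_r)$ are $(1,1/G)$ in mode $+$ and $(1/G,1)$ in mode $-$. Put $\mu=v_w/v_r$. A *round* consists of $R$ ticks. Unless stated otherwise, $\lambda=1$ and the rulers rest. A *session* of the clock proceeds as follows.

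1. In one initial tick, the clock selects its mode and pops both rulers at rate 1.
2. Generation 0 is one round, during which the clock pushes its own phase onto one ruler at rate $v_w$.
3. In generation $j\ge1$, call the ruler just written *old* and the other one *new*. A prelude of $g$ ticks multiplies the scale by $\mu$ and pops the new ruler at rate 1. Then the clock performs rounds, during which it pushes its phase onto the new ruler at rate $v_w$.
4. In the first tick of each such round, it pops the old ruler at rate $v_r$. If the test for top symbol $\bot$ with $q=1/100$ is positive, the generation ends with this round. Otherwise, the last tick of the round has $\lambda=\frac12$ if the top symbols were mixed and $\lambda=2$ if they were not.

A generation $j\ge1$ may be declared *final* when it starts. It then pops the new ruler at rate 1 instead of writing it, and another session follows.

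**Lemma 4.** *Put $K=256$ and let a session start with scale $S$. Under the assumptions of Lemma 2, the rounds of generation $j$ have scales in*
$$\big[\tfrac12S(\mu/K)^j,\ 2S(\mu K)^j\big].$$
*Their total duration $d_j$ is at most $5RS(R\mu K)^j$ and, once the generation is complete, at least $RS(R\mu/K)^j$.*

*Proof.* Generation 0 is covered by Lemma 2. Let the rounds of generation $j-1$ have scales in $[L^-,L^+]$. Consider a round of generation $j$ that starts with scale $L$ and in which the test for $\bot$ is negative.

The old ruler is empty in at most a fraction $0.01+O(\theta)$ of the window. Apart from $O(\theta)L$ strays, the symbols removed in the window are consecutive symbols of the recording. By Lemma 3, they stem from an interval of length between $0.98L/\mu$ and $1.01L/\mu$, and the observed frequencies agree with those in that interval within $0.02$. By (2), the scale is doubled if $L\le\mu L^-$ and halved if $L\ge64\mu L^+$.

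The first round starts with a scale in $[\mu L^-/2,2\mu L^+]$. Hence all rounds start in $[0.4\mu L^-,140\mu L^+]$, and all their ticks have scales in $[\mu L^-/K,\mu KL^+]$. This proves the first claim.

After the prelude, the old ruler has height $(1\pm O(\theta))v_wd_{j-1}$. Until it runs empty, each round lowers it by $(1\pm O(\theta))v_r/R$ times the duration of the round. The test for $\bot$ cannot be positive before it runs empty, and it is positive at the latest one round afterwards. Therefore
$$\tfrac12R\mu\,d_{j-1}\le d_j\le2R\mu\,d_{j-1}+20RS(\mu K)^j,$$
and the bounds on $d_j$ follow by induction. ∎

The lemma bounds the scale of a tick using only that the earlier ticks were large. We apply it to two kinds of clocks.

**Reference clocks** perform one endless session in mode $+$, starting with scale $S_0$. At a time $u$ in generation $j$, including its prelude, Lemma 4 gives
$$\log\frac L{S_0}=j\log G\pm(j\log K+O(1)),\qquad \log\Big(1+\frac u{S_0}\Big)=j\log(RG)\pm(j\log K+O(1)).$$
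Given $0<\nu<\beta<1/2$, choose $R=\lceil G^{1/\beta-1}\rceil$ with $G$ large. Then
$$C^{-1}S_0(1+u/S_0)^{\beta-\nu}\le L\le CS_0(1+u/S_0)^{\beta+\nu}\tag{3}$$
with $C$ independent of $S_0$. For large $S_0$, the left side exceeds $r(u)$ for every $u$. By induction all ticks are large, so (3) requires only that $F$ is sparse.

**Main clocks** have $G=2^{11}=8K$. By Lemma 4, a complete session at least doubles the scale in mode $+$ and at least halves it in mode $-$. Suppose that generation $j$ is under way $u$ steps into a session and that generation $j+1$ is final. Then $j\le1+\log(1+u)/\log(R/(GK))$. Given $\nu'>0$, a large $R$ therefore ensures that
$$\max(L/S,\ S/L)\le4(GK)^{j+1}=O\big((1+u)^{\nu'}\big)\tag{4}$$
for every scale $L$ of the session and for the first scale of the next. It also ensures that the session lasts $O(S(1+u)^2)$ steps.

### 3.5 Programs

The machine has two main clocks. The *fast* clock has exponent $\alpha=1+3\kappa$, and the *slow* clock has exponent $\alpha=1+8\kappa$. Each starts with scale $\lceil n_0^\alpha\rceil$. Section 3.6 defines a nondecreasing *level* $n=n(t)\ge n_0$ and keeps their scales near $n^\alpha$.

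A *program* is a fault-free finite control with $k$ logical stacks. One instruction changes its state and pushes or pops at most one symbol, depending on the top symbols and on tests. By tagging symbols with the parity of their position, we may assume that neighboring symbols differ.

We make programs part of the tick automaton of the fast clock. This automaton stores the program's state and top symbols, and it has one physical stack per logical stack. It follows these rules.

- While the logical top is $a$, it pushes $a$ at rate $v=1/(8k)$. While the logical stack is empty, it pops at rate 1.
- To execute a push, it changes the stored top symbol.
- To execute a pop of $a$, it instead pops at rate 1 until the test with $q=1/2$ is positive for some top symbol $a'\ne a$, possibly $\bot$. It stores $a'$ as the new top.
- Every instruction ends with a *pause*. The pause lasts until tests with $q=1/2$ have found the slow clock in phase 1 and later in phase 3.

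A *segment* consists of the symbols added during one maximal period of pushing the same symbol, which is its *label*. The run is *sound at time $t$* if, for $n=n(t)$:

- **(S1)** $r(t)\le3n$.
- **(S2)** The current scale of each main clock lies in $[n^{\alpha-2\kappa},n^{\alpha+2\kappa}]$.
- **(S3)** Every completed segment on a stack of a running program had at least $20n^{1+5\kappa}$ symbols when it was completed.

Conditions (S1) and (S2) imply that the ticks of the main clocks are large.

**Lemma 5.** *Let $F$ be sparse and let the run be sound before time $t$. Up to time $t$:*

*(a) Programs are executed correctly.*

*(b) A segment begun at time $s$ meets (S3) as long as $n\le4n(s)$.*

*(c) Suppose that an interval $I$ starts with an instruction and covers at most $j$ instructions, the last possibly unfinished. If the program's physical stacks have total height $h$ at its start, then $|I|\le2h+O(jn^{1+\eta})$, where $n$ is the level at its end.*

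*Proof.* Slow phases are much longer than fast ticks, so a pause misses none of them. It contains a complete slow phase 2. Hence it lasts at least $n^{1+6\kappa}/2$ steps, with $n$ taken at its start, and at most $O(n^{1+\eta})$ steps. The writing of each segment includes a pause, so the completed segment has at least $v\,n(s)^{1+6\kappa}/4$ symbols. This gives (b) for large $n_0$.

For (a), we maintain the following invariant. Each physical stack consists of segments, with $O(\theta)r$ strays below each. Merging equal neighboring labels gives the logical stack. Each segment has been shortened by at most one pop instruction, for at most two ticks, and by $O(\theta)r$ further symbols through faults.

By (S2) and (S3), every completed segment then retains at least $10n^{1+5\kappa}\ge r$ symbols. By Lemma 3(c), only $O(\theta)\max(\ell,r)$ of any $\ell$ consecutive symbols are strays or differ from their label.

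Pushes preserve the invariant. Consider a pop of $a$ above the logical symbol $a'$. No test for another symbol is positive until the top segments labeled $a$ are exhausted. From then on only $a'$ can be detected, and it is detected at the latest in the next complete window. The overshoot is thus at most two ticks. The same argument applies if $a'=\bot$. Otherwise a new segment labeled $a'$ is written on top of the shortened one. The next pop that reaches the shortened segment therefore removes it entirely. This proves (a).

For (c), let $\Pi$ be the time in $I$ spent executing pops. Pushing adds height at total rate at most $1/8$. A pop lowers the height at rate 1, except possibly in its last two ticks. By Lemma 3,
$$0\le h+|I|/7-\Pi+O(jn^{1+\eta}).$$
Together with $|I|\le\Pi+O(jn^{1+\eta})$, this gives the claim. ∎

### 3.6 Calibration

Put $A=\lceil24/\kappa\rceil$. Each main clock uses $\nu'=\kappa/(40(A+10))$ and has its own reference clock with $\beta=\alpha/A$ and $\nu=\kappa/(8A)$. In every tick, the main clock tests whether the shown phase of its reference is mixed, and it stores the outcome in its next state.

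A program called the *supervisor* keeps the level $n$ in unary, together with a fixed number of counts that occupy $O(n)$ symbols. It works in *moves* of $O(n)$ instructions. A move updates these counts and transfers each of its stacks to an auxiliary stack and back. The first move also writes $n_0$. The supervisor's schedule is as follows.

- A *trial* has a *clear stage* of $n^{A+4}$ moves, an *arm stage* of one move, and a *measure stage* of $n^A$ moves. At its end, the supervisor reads the stored outcome of each main clock.
- An *epoch* consists of $n$ trials. At its end, the supervisor flips a parity bit and updates a *command* for each main clock. The command is $-$ if more than half of the readings were "mixed", and $+$ otherwise. Initially it is $+$.
- After $2^n$ epochs, the level increases by one.

All bits are read by tests with $q=1/2$. In the first tick of a session, a main clock reads the parity bit and adopts its command as its mode. Once it reads a different parity, it declares its next generation final.

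The references are restarted with the help of one more stack $D$. Outside repair steps, $D$ is pushed if the shown stage is "arm" and popped otherwise. Whenever the shown stage is "clear" or "arm", or $D$ is nonempty, the references are *reset* in that step. This means that all their stacks, including those of their counters, are popped once and that their part of the control state returns to its initial value.

**Lemma 6.** *Let $F$ be sparse and let the run be sound before time $t$. Up to time $t$, a move lasts at most $n^3$ steps and an epoch at most $n^{A+9}$ steps. Further,*
$$\tfrac12\log(t+2)\le n(t)\le\max\big(n_0,\ 1+\log(t+2)\big).\tag{5}$$
*At time $t$, condition (S1) holds, and (S3) holds for the supervisor.*

*Proof.* Every stack of the supervisor is emptied, up to strays, during each move. After a move of duration $\ell$, the total height is therefore at most $\ell/7+O(n^{2+\eta})$. By Lemma 5(c), the next move lasts at most $2\ell/7+O(n^{2+\eta})$ steps. So all moves last $O(n^{2+\eta})\le n^3$ steps, which also bounds the epochs.

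It follows that $t+2\le2+\sum_{i\le n}2^ii^{A+9}\le4^n$. If $n>n_0$, then $t\ge2^{n-1}$. This gives (5), and (S1) follows because $n_0\ge1/\theta$. Each segment disappears by the end of the move after the one in which it began, so Lemma 5(b) gives (S3). ∎

A reference starts at a constant scale, so it needs a neighborhood of its starting time with few faults. Faults can shift that starting time. The stack $D$ lets us handle this dependence with stopping times.

Let a measure stage begin at time $s$. Let $\sigma_u$ be the first time from $s$ on at which $|D|\le u$, and put $\sigma=\sigma_0$. Counting only faults before the end of the trial, call the trial *lucky* if:

1. for every integer $u\ge1$, at most $u/4$ of the $2u$ steps starting at $\sigma_u$ are faulty, and
2. the faults from $\sigma$ on are sparse, with time counted from $\sigma$.

By (1) and Lemma 1, a trial is unlucky with probability at most $2\varepsilon/\varepsilon_1$, conditionally on the history before $s$. An epoch is *lucky* if more than half of its trials are.

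**Lemma 7.** *Let $F$ be sparse and let the run be sound until the end of a lucky trial. If the scale of a main clock is at most $n^{\alpha-\kappa}$ throughout the trial, its reading is "not mixed". If the scale is at least $n^{\alpha+\kappa}$ throughout, its reading is "mixed".*

*Proof.* The arm stage leaves $D$ with a height between $n^{1+6\kappa}/4$ and $2n^3$. By Lemma 3, $\sigma\le s+3n^3$.

We claim that, for every $u\ge1$, at most $u/4$ of the last $u$ steps before $\sigma$ are faulty. For $u\ge\log(\sigma+2)$, this follows from sparsity. For smaller $u$, we have $u\le3n$, so $\sigma_u$ lies after the flicker at $s$. From then on, every step of the stage that is not faulty pops $D$. By the first condition of luck, $\sigma\le\sigma_u+2u$. Heights change by at most one per step, so $\sigma\ge\sigma_u+u$. The claim follows.

Consequently $b_{\sigma-1}=b_\sigma=0$, and step $\sigma-1$ is a correct reset step.

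From the second tick of the clear stage until $\sigma$, every step that is not faulty pops all stacks of the references. Their heights at the start of this period are at most $2n^{A+3}$, because, by induction over all trials, they were at most $r$ after the preceding clear stage. The clear stage lasts at least $n^{A+4}$ steps. Hence each of these stacks runs empty during that stage, and from then until $\sigma$ its height is at most the backlog. This also closes the induction. At time $\sigma$, the references are therefore exactly in their initial configuration.

For the rest of the trial, $|D|\le b_t$. So every further reset step is irregular and is covered by Lemma 1(b), with time counted from $\sigma$. By the second condition of luck, (3) applies.

The reading stems from windows within the last $n^3$ steps of the trial. There the age of the reference lies in $[n^{A-1},n^{A+3}]$. By (3) and the choice of $A$, $\nu$, and $n_0$, its scales lie in $[n^{\alpha-\kappa/2},n^{\alpha+\kappa/2}]$. The lemma now follows from (2). ∎

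**Lemma 8.** *Let $F$ be sparse, let the run be sound before time $t$, and let all epochs completed by then be lucky. Then (S2) holds at time $t$.*

*Proof.* Fix a main clock. It sees a change of parity within $n^{A+10}$ steps of the start of a session. By (4), all scales of the session, and the first scale of the next, are within a factor $\Delta=n^{\kappa/20}$ of the initial scale. Sessions have polynomial length in $n$, so the level changes by at most one during any bounded number of sessions and epochs.

Consider a session with initial scale $S$, and the epoch in which its command was computed. The time from the start of that epoch to the start of the session lies within three consecutive epochs. Every complete session contains a change of parity, so this time meets at most four sessions. All scales in that epoch are thus within a factor $\Delta^5=n^{\kappa/4}$ of $S$.

By Lemma 7, the mode is therefore $+$ if $S<n^{\alpha-1.5\kappa}$, and it is $-$ if $S>n^{\alpha+1.5\kappa}$. Neither case occurs for a session that reads the initial command, because its $S$ is within a factor $\Delta^5$ of $\lceil n_0^\alpha\rceil$.

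In the first case, the next session starts in $[2S,\Delta S]$. In the second, it starts in $[S/\Delta,S/2]$. Otherwise it starts in $[n^{\alpha-1.55\kappa},n^{\alpha+1.55\kappa}]$. By induction, all sessions start in $[n^{\alpha-1.6\kappa},n^{\alpha+1.6\kappa}]$, also when the level increases by one. One more factor $\Delta$ stays within the range of (S2). ∎

### 3.7 Proof of Theorem 2

A second program, the *simulator*, runs beside the supervisor on separate stacks. It first pushes the input stream onto a stack at rate 1, until it has detected $\dashv$ and completed a pause. We regard each input block as a segment, so this stack represents $w_1\#\cdots w_N\#\dashv$.

The simulator then works in *passes* $i=0,1,\dots$, where pass 0 begins by unpacking the input. Pass $i$ performs $2^i(N+2)$ further steps of $M$, using two logical stacks per tape and a unary step count. It then transfers every stack to an auxiliary stack and back. This takes $O(2^i(N+2))$ instructions. When $M$ halts, the simulator stops and keeps $M(w)$ in its state. The machine outputs this bit of the shown state.

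**Probability.** To define luck in every run, cut the run at the first time at which sparsity or soundness fails. Disregard later faults, and count later trials as lucky. Luck is decided by the end of each trial, so an epoch at level $n$ is unlucky with probability at most $2^n(2\varepsilon/\varepsilon_1)^{n/2}$. There are $2^n$ such epochs. The probability that any epoch is unlucky is thus at most
$$\sum_{n\ge n_0}(32\varepsilon/\varepsilon_1)^{n/2}\le64\,\varepsilon/\varepsilon_1 .$$
From now on, assume that $F$ is sparse and that all epochs are lucky.

**Soundness.** Suppose that $t$ is the first time at which the run is not sound. By Lemmas 6 and 8, only (S3) for the simulator can fail. Pass 0 starts at a time $2Nm+O(n^{1+\eta})$, and the heights are then $O(Nm+n^{1+\eta})$. If pass $i$ has not ended before $t$, Lemma 5(c) gives
$$t=O\big(Nm+2^i(N+2)\,n(t)^{1+\eta}\big).\tag{6}$$

A segment begun at time $s$ in pass $i$ disappears by the end of pass $i+1$. We have $s\ge2Nm$ and $s+2\ge2^{i-1}(N+2)$. If the segment is present at time $t$, then (6) implies $t=O((s+2)n(t)^2)$. By (5),
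$$n(t)\le\max\big(n_0,\ 2n(s)+2\log n(t)+O(1)\big).$$
For large $n_0$, this gives $n(t)\le4n(s)$, and Lemma 5(b) applies. The same argument covers the segment labeled $\dashv$.

The other input segments disappear in pass 0. While they are present, (5) and (6) give
$$n(t)\le\max\big(n_0,\ 2\log((N+2)m)+O(1)\big).$$
If $c$ is large enough, this implies $m\ge40n(t)^{1+5\kappa}$ for all $N$. By Lemma 3, each of these segments had at least $m/2$ symbols when completed. Hence (S3) holds at time $t$, a contradiction. The run is sound at all times.

**Time and output.** By Lemma 5, the simulator obtains $M(w)$ in a pass with $2^i(N+2)\le2T$. By (5) and (6), this happens, and the following flicker ends, before time $c'T\log^{1+\eta}T$ for a suitable $c'$. From then on, the shown state contains $M(w)$, so every step that is not irregular outputs it.

At any fixed later time, an error requires that $F$ is not sparse, that some epoch is unlucky, or that the step is irregular. The total probability is at most $67\varepsilon/\varepsilon_1$. Enlarging $c'$ completes the proof. ∎

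### 3.8 Reservoirs and Tapes

We now return to neural controllers. Consider a reservoir stack machine with several stacks that performs one operation per stack for each input symbol. Its reservoir follows
$$h\leftarrow\tanh(Ux+Wh+\xi),$$
with fresh Gaussian noise $\xi$ in every update. In each step, it updates its encoding of the input and encodes each stack anew, starting with $\bot$. We measure time in these steps.

**Corollary 1.** *Fix $M$ and $\eta$, any recurrent matrix $W$, any noise variance, and $0<\varepsilon\le\varepsilon_0$. Suppose that the vectors $Ua$, for the codes $a$ of all symbols and control states, have nonzero entries and pairwise distinct sign patterns. If $U$ is multiplied by a sufficiently large constant, there are classifiers with which this machine meets the time and error bounds of Theorem 2 on $\mathrm{enc}_m(w)$.*

*Proof.* We store the control state on one additional stack, onto which the next state is pushed in every step. Reservoir states have entries in $[-1,1]$. After multiplying $U$ by $\gamma$, the sign pattern of an encoding thus identifies its last symbol, unless a noise coordinate in the last update has magnitude at least $\gamma\min_{a,i}|(Ua)_i|-\|W\|_\infty$. For large $\gamma$, the probability that this happens in any encoding of a step is at most $\varepsilon$, independently of the past. Classifiers that apply the table to the sign patterns therefore produce an $\varepsilon$-noisy run. ∎

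Neither the weights nor the number of neurons depend on $N$ or $T$.

**Corollary 2.** *Theorem 2 also holds with a multitape Turing machine in place of the stack machine, if it receives the same input stream and its heads sense the left ends of one-way infinite work tapes. Faults, of conditional probability at most $\varepsilon$, may choose the state, the output, all written symbols, and all head moves arbitrarily.*

*Proof.* Represent a stack by cells $1,\dots,j$ of a tape whose head is at position $j\ge0$. A pop moves left. A push moves right and keeps the new top symbol in the state until it is written in the next step. A fault changes $j$ by at most one and alters only the old and the new top symbol. Definition 1 allows this. ∎

## 4 Conclusion

We have shown that external stacks can protect a computation against the errors of the controller that operates them, at almost logarithmic cost. Below a constant noise threshold, and with repeated input symbols, one finite controller simulates $T$ steps of a Turing machine in $O(T\log^{1+\eta}T)$ steps. For this input format, the exponent cannot be lowered below one. The controller can be a reservoir with Gaussian noise, which on its own could recognize only definite languages.

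Several questions remain open. Our number of stacks and our threshold depend on $\eta$ and $M$, and we do not know whether a slowdown of $O(\log T)$ is attainable. One stack is too few, but we have not determined whether the two stacks proposed by Paaßen et al. already suffice. Finally, our calibration uses that faults cannot be foreseen, and extending it to the wider fault model of Çapuni and Gács would require a new argument.
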